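# Admissible kernels for log-concave distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A reproducing kernel is admissible for a location–scale family if the embedding distance between two members of equal scale grows with their separation and shrinks as the scale grows. This property has been studied for radial densities and for Gaussian distributions. We ask whether one kernel can be admissible for all log-concave distributions on $\mathbb R^d$, with no symmetry assumed. We prove that the Gaussian, Laplace, Matérn and inverse multiquadric kernels are, in every dimension. The main step is a counterpart of Anderson's inequality for dilations, which applies to arbitrary symmetric convex bodies and to kernels built on arbitrary norms. Its proof uses optimal transport. We also show that log-concavity is the exact dimension-free threshold: continuous translation-invariant kernels admissible for all $s$-concave densities exist in every dimension if and only if $s\ge0$.

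**Keywords** Log-concave distributions · RKHS embedding · Admissible kernels · Anderson's inequality · Optimal transport

## 1 Introduction

Many statistical procedures compare probability measures through their embeddings in the reproducing kernel Hilbert space (RKHS) of a kernel $K$ (Sriperumbudur et al. 2010; Gretton et al. 2012). The resulting distance $\gamma_K$ is given by

$$\gamma_K^2(\mathbb P_1,\mathbb P_2)=\iint K(x,y)\,\mathrm d(\mathbb P_1-\mathbb P_2)(x)\,\mathrm d(\mathbb P_1-\mathbb P_2)(y),$$

and $K$ is called *characteristic* if $\gamma_K$ is a metric. Throughout, $K(x,y)=\psi(x-y)$, where $\psi$ is a continuous real positive definite function on $\mathbb R^d$.

Let $\xi,\xi'$ be independent with distribution $\mathbb Q$. Write $\mathbb P_{\mu,\sigma}$ for the distribution of $\mu+\sigma\xi$, and $\bar{\mathbb Q}$ for that of $Z=\xi-\xi'$. Expanding the double integral gives

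$$\tfrac12\gamma_K^2(\mathbb P_{\mu,\sigma},\mathbb P_{\mu+h,\sigma})=\mathbb E\big[\psi(\sigma Z)-\psi(\sigma Z+h)\big]=:F_{\mathbb Q}(h,\sigma).\tag{1}$$

Chen et al. (2021) proposed to judge a kernel by the monotonicity of this quantity. Without rotational symmetry it depends on the direction of $h$, so we read their first requirement along rays.

**Definition 1.1** The kernel $K$ is **admissible** for $\mathbb Q$ if for all $h\neq0$:

**(A1)** $t\mapsto F_{\mathbb Q}(th,\sigma)$ is strictly increasing on $\mathbb R_+=[0,\infty)$ for every $\sigma>0$;

**(A2)** $\sigma\mapsto F_{\mathbb Q}(h,\sigma)$ is strictly decreasing on $(0,\infty)$.

Chen et al. considered two situations. In the first, both $\psi$ and the density of $\bar{\mathbb Q}$ are radial. In the second, both $K$ and $\mathbb Q$ are Gaussian, so that (1) has a closed form. They suggested that the notion is suited to distributions with one mode. In practice, however, the shape of $\mathbb Q$ is unknown when the kernel is chosen. We therefore ask: **is some kernel admissible for every log-concave distribution, or even for every density with convex superlevel sets?**

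For log-concave $\mathbb Q$ and the usual kernels, the non-strict form of (A1) follows from the theorem of Anderson (1955). The difficulty is (A2). If $\rho$ is the spectral measure of $\psi$, then

$$F_{\mathbb Q}(h,\sigma)=\int\big(1-\cos(h\cdot t)\big)\,|\hat{\mathbb Q}(\sigma t)|^2\,\mathrm d\rho(t).$$

This settles the matter when $|\hat{\mathbb Q}|$ decreases along rays, but that already fails for the uniform distribution on a cube. What is needed is the behavior under dilation of the *deficit* in Anderson's inequality.

The closest results known to us concern other quantities. Pinelis (2022) bounds the effect of a shift on the Gaussian measure of a fixed symmetric convex set. The (B)-theorem describes the dilates of an unshifted set (Cordero-Erausquin et al. 2004; see Cordero-Erausquin et al. 2026 for its history and recent extensions). Debes and Tuytelaars (2026) study the contraction of $\gamma_K$ under affine maps, which change $h$ and $\sigma$ together.

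In Sect. 2 we prove the required dilation inequality. For the standard Gaussian measure $\mathbb G$, it says that

$$\sigma\longmapsto\sigma^{-d}\big[\mathbb G(\sigma C)-\mathbb G(\sigma C+h)\big]\tag{2}$$

is nonincreasing for every symmetric convex body $C$ and every $h$. To our knowledge even this case is new. Section 3 answers the first part of our question affirmatively. Section 4 shows that the answer to the second part is negative as soon as $d\ge2$.

## 2 A dilation inequality

A *convex body* is a compact convex set with nonempty interior, and a set $C$ is *symmetric* if $C=-C$. We write $|C|$ for volume and $\|\cdot\|$ for the Euclidean norm. Positive definiteness plays no role in this section.

**Definition 2.1** Let $\mathcal N$ be the class of even convex functions $N:\mathbb R^d\to\mathbb R_+$ that vanish exactly at the origin and such that, for all $w,e\in\mathbb R^d$,

$$t\longmapsto N(tw+e)+N(tw-e)-2N(tw)\quad\text{is nonincreasing on }\mathbb R_+.\tag{3}$$

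**Lemma 2.2** *The class $\mathcal N$ contains every norm, every positive definite quadratic form, and $\|x\|_p^p=\sum_i|x_i|^p$ for $1\le p\le2$. It is closed under addition.*

*Proof* Condition (3) is preserved by addition and by composition with linear maps. For a norm, the function in (3) is convex and bounded on $\mathbb R_+$, hence nonincreasing.

It remains to treat $|x|^p$ on $\mathbb R$ for $1<p\le 2$, and we may take $w=1$ and $e\ge0$. With $\phi(u)=\operatorname{sgn}(u)|u|^{p-1}$, we need $\phi(t+e)+\phi(t-e)\le2\phi(t)$. For $t\ge e$ this follows from the concavity of $\phi$ on $\mathbb R_+$. For $t<e$, subadditivity gives $\phi(e+t)-\phi(e-t)\le\phi(2t)\le2\phi(t)$. □

We use three classical results.

1. If $C,B$ are symmetric convex bodies, then $t\mapsto|C\cap(B-th)|^{1/d}$ is even, and concave on the interval where it is positive. In particular, it is nonincreasing on $\mathbb R_+$. This consequence of the Brunn–Minkowski inequality underlies Anderson (1955).
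2. Marginals and convolutions of integrable log-concave functions are log-concave (Prékopa 1973).
3. Two probability densities $\varrho_0,\varrho_1$ have a coupling $(X,Y)$, given by the Brenier map, with the following property. Each $(1-t)X+tY$, $0\le t\le1$, has a density $\varrho_t$, and $t\mapsto\int\varrho_t^m$ is convex for every $m>1$ (McCann 1997, Proposition 1.3 and Theorem 2.2). Letting $m\to\infty$ gives

$$\|\varrho_t\|_\infty\le\max\{\|\varrho_0\|_\infty,\|\varrho_1\|_\infty\}.\tag{4}$$

Anderson's argument takes the Minkowski average of $C\cap(B-h)$ and its reflection. We realize this average by a transport, as in McCann's proof of the Brunn–Minkowski inequality. The additional observation is that each end of the transport solves a minimization problem. The two first-order conditions, together with (3), give the next lemma.

**Lemma 2.3** *Let $N\in\mathcal N$, let $C$ be a symmetric convex body, and let $a>0$ and $h\in\mathbb R^d$. Put*

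$$L=\{x\in C:N(x+h)\le a\},\qquad M=\{x\in C:N(x)\le a\}.$$

*Then*

$$\int_Lx\cdot\nabla N(x+h)\,\mathrm dx\le\int_Mx\cdot\nabla N(x)\,\mathrm dx,\tag{5}$$

*and the inequality is strict if $|L|<|M|$.*

*Proof* The function $N$ is locally Lipschitz and differentiable almost everywhere. By convexity,

$$x\cdot\nabla N(x)\ge N(x)>0\quad\text{for almost every }x.\tag{6}$$

We may thus assume $|L|>0$. Note that $-L=\{x\in C:N(x-h)\le a\}$.

Let $X$ be uniform on $L$ and $Y$ uniform on $-L$, coupled as in result 3. Then $X_t=(1-t)X+tY$ lies in $C$, and by (4) its density satisfies $\varrho_t\le1/|L|$. As in the bathtub principle (Lieb and Loss 2001, Theorem 1.14),

$$\mathbb EN(X_t+h)-\mathbb EN(X+h)=\int_C\big(N(x+h)-a\big)\Big(\varrho_t(x)-\frac{1_L(x)}{|L|}\Big)\mathrm dx\ge0,$$

because both factors are nonpositive on $L$ and nonnegative on $C\setminus L$. The same argument with $-L$ gives $\mathbb EN(X_t-h)\ge\mathbb EN(Y-h)$. We differentiate the first inequality at $t=0$ and the second at $t=1$. Since $X$ and $Y$ are bounded and have densities, dominated convergence yields

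$$\mathbb E\big[(Y-X)\cdot\nabla N(X+h)\big]\ge0,\qquad\mathbb E\big[(X-Y)\cdot\nabla N(Y-h)\big]\ge0.\tag{7}$$

Let $I$ be the left side of (5) divided by $|L|$. As $-Y$ has the distribution of $X$ and $\nabla N$ is odd,

$$I=\mathbb E\big[X\cdot\nabla N(X+h)\big]=\mathbb E\big[Y\cdot\nabla N(Y-h)\big].$$

Set $W=(X+Y)/2$ and $D=h-(Y-X)/2$, so that $X+h=W+D$ and $Y-h=W-D$. Since $W-X=(Y-X)/2$ and $W-Y=(X-Y)/2$, the inequalities (7) become

$$I\le\mathbb E\big[W\cdot\nabla N(W+D)\big],\qquad I\le\mathbb E\big[W\cdot\nabla N(W-D)\big].$$

Each of $W$, $W+D$ and $W-D$ has a density, so $N$ is almost surely differentiable at all three points. Differentiating (3) at $t=1$ gives

$$W\cdot\nabla N(W+D)+W\cdot\nabla N(W-D)\le2\,W\cdot\nabla N(W).$$

Hence $I\le\mathbb E[W\cdot\nabla N(W)]$.

Finally, $W\in C$ and $N(W)\le\frac12N(X+h)+\frac12N(Y-h)\le a$, so $W\in M$. Therefore

$$|L|\,I\le\int_M x\cdot\nabla N(x)\;|L|\,\varrho_{1/2}(x)\,\mathrm dx.$$

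The weight $|L|\varrho_{1/2}$ is at most $1$ and has integral $|L|$. Both assertions now follow from (6). □

For a bounded continuous function $\psi$ and a set $C$ of finite volume, define

$$F_C(h,\sigma)=\int_C\big[\psi(\sigma z)-\psi(\sigma z+h)\big]\,\mathrm dz.$$

The following is our main result. The non-strict form of (8) is Anderson's theorem, and the new assertion is (9).

**Theorem 2.4** *Let $\psi=g\circ N$, where $N\in\mathcal N$ and $g:\mathbb R_+\to\mathbb R$ is continuous, bounded and convex. For every symmetric convex body $C$, every $h\in\mathbb R^d$ and every $\sigma>0$,*

$$F_C(th,\sigma)\le F_C(h,\sigma)\quad\text{for }0\le t<1,\tag{8}$$

$$F_C(h,\tau)\le F_C(h,\sigma)\quad\text{for }\tau>\sigma.\tag{9}$$

*Suppose moreover that $F_C(h,\sigma)>0$. Then (8) is strict if $g$ is strictly decreasing, and (9) is strict if $g$ is strictly convex on $J=\{u:g(u)>\inf g\}$.*

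*Proof* Being bounded and convex, $g$ is nonincreasing. If $\nu$ is the nonnegative measure $g''$ on $(0,\infty)$, then

$$g(u)-\inf g=\int_u^\infty|g'(a)|\,\mathrm da=\int_{(0,\infty)}(a-u)_+\,\mathrm d\nu(a).\tag{10}$$

Put $B_a=\{N\le a\}$ and $V(a,t)=|\sigma C\cap(B_a-th)|$ for $a>0$. The set $\{N=a\}$ is the boundary of the symmetric convex body $B_a$. It is therefore null, and $V$ is continuous in $a$. The first formula in (10) gives

$$F_C(th,\sigma)=\sigma^{-d}\int_0^\infty\big[V(a,0)-V(a,t)\big]\,|g'(a)|\,\mathrm da,\tag{11}$$

and (8) follows from result 1.

The second formula in (10) gives $F_C(h,\sigma)=\int\Phi_a(\sigma)\,\mathrm d\nu(a)$, where

$$\Phi_a(\sigma)=\int_C\Big[\big(a-N(\sigma z)\big)_+-\big(a-N(\sigma z+h)\big)_+\Big]\mathrm dz.$$

The function $(a-N)_+$ is Lipschitz, with gradient $-1_{B_a}\nabla N$ almost everywhere. By dominated convergence, $\Phi_a$ is differentiable at every $\sigma>0$, and

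$$\sigma^{d+1}\Phi_a'(\sigma)=\int_{\sigma C\cap(B_a-h)}x\cdot\nabla N(x+h)\,\mathrm dx-\int_{\sigma C\cap B_a}x\cdot\nabla N(x)\,\mathrm dx.$$

Lemma 2.3, applied to $\sigma C$, shows that $\Phi_a'\le0$. This proves (9).

Now assume $F_C(h,\sigma)>0$. By (11), the open set $A=\{a\in J\setminus\{0\}:V(a,1)<V(a,0)\}$ is nonempty. For $a\in A$, Lemma 2.3 gives $\Phi_a'(\sigma)<0$, so $\Phi_a(\tau)<\Phi_a(\sigma)$. If $g$ is strictly convex on $J$, then $\nu(A)>0$ and (9) is strict.

Lastly, let $g$ be strictly decreasing, and suppose that equality holds in (8) for some $t<1$. By (11), result 1 and continuity, $V(a,t)=V(a,1)$ for all $a$. Whenever $V(a,1)>0$, concavity gives

$$V(a,t)^{1/d}\ge(1-t)V(a,0)^{1/d}+tV(a,1)^{1/d},$$

which forces $V(a,1)=V(a,0)$. Thus the continuous function $a\mapsto V(a,1)/V(a,0)$ takes only the values $0$ and $1$. It equals $1$ for large $a$, hence everywhere. Then (11) gives $F_C(h,\sigma)=0$, a contradiction. □

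**Corollary 2.5** *For every symmetric convex body $C$, the function (2) is nonincreasing. Moreover, if $X$ has distribution $\mathbb G$ conditioned on $C$ and $\|\theta\|=1$, then*

$$\mathbb E\big[(X\cdot\theta)^2\|X\|^2\big]\le\mathbb E\|X\|^2+2\,\mathbb E(X\cdot\theta)^2.\tag{12}$$

*Proof* The first claim is (9) for $N(x)=\|x\|^2/2$ and $g(u)=e^{-u}$. It follows that

$$\lim_{t\to0}\frac{2F_C(t\theta,\sigma)}{t^2}=\int_C\big(1-\sigma^2(z\cdot\theta)^2\big)e^{-\sigma^2\|z\|^2/2}\,\mathrm dz$$

is nonincreasing in $\sigma$. Differentiating at $\sigma=1$ gives (12). □

Letting $C$ increase to $\mathbb R^d$ shows that the constant $2$ in (12) is optimal. The Poincaré inequality, applied to $(x\cdot\theta)\|x\|$, only gives $3$.

Anderson's inequality (8) holds for every even log-concave $\psi$. The same is not true of (9).

**Example 2.6** Let $d\ge2$, $1\le p\le2$, $r>0$ and $\psi(x)=\exp(-\|x\|_p^r)$. Then (9) holds for all $C,h,\sigma$ if and only if $r\le p$.

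For $r\le p$, apply Theorem 2.4 with $N=\|\cdot\|_p^p$ and $g(u)=\exp(-u^{r/p})$. Conversely, suppose that (9) holds. In $F_C(\varepsilon e_2,\varepsilon\sigma)/(\varepsilon^r|C|)$, let $C$ be a box shrinking to the segment $[-e_1,e_1]$, and then let $\varepsilon\to0$. It follows that

$$\int_0^1\big[(1+\sigma^pt^p)^{r/p}-\sigma^rt^r\big]\,\mathrm dt$$

is nonincreasing in $\sigma$. This is false for $r>p$.

## 3 Log-concave distributions

We pass from bodies to densities by a standard notion of multivariate unimodality (see Dharmadhikari and Joag-Dev 1988).

**Definition 3.1** An integrable function $f$ is *convex unimodal* if $f=\int1_{C_\omega}\,\mathrm d\pi(\omega)$ almost everywhere, where $\pi$ is a $\sigma$-finite measure and $(C_\omega)$ is a jointly measurable family of symmetric convex sets of finite volume.

Each such $C_\omega$ is either null or equal to a symmetric convex body up to a null set. The next lemma collects known facts.

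**Lemma 3.2** *Let $\mathbb Q$ have a density $q$. Then $\bar{\mathbb Q}$ has a convex unimodal density in each of the following cases:*

(a) *$q$ is log-concave;*

(b) *a translate of $q$ is convex unimodal, for example even with convex superlevel sets;*

(c) *$d=1$ and $q$ is unimodal.*

*Proof* An even integrable $f\ge0$ with convex superlevel sets is convex unimodal, since $f=\int_0^\infty1_{\{f>u\}}\,\mathrm du$. The density $f=q*q(-\,\cdot)$ of $\bar{\mathbb Q}$ is always even. In case (a) it is log-concave by result 2. In case (c) it is unimodal by Hodges and Lehmann (1954). In case (b), as in Sherman (1955), it is a mixture of the even log-concave functions $1_{C_\omega}*1_{C_{\omega'}}$. □

**Theorem 3.3** *Let $K(x,y)=g(N(x-y))$ be a characteristic kernel, with $g$ and $N$ as in Theorem 2.4. Let $\bar{\mathbb Q}$ have a convex unimodal density. Then (A1) and (A2) hold with non-strict monotonicity. Moreover, (A1) holds if $g$ is strictly decreasing, and (A2) holds if $g$ is strictly convex on $J$.*

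*In particular, if $g$ is strictly convex on $\mathbb R_+$, then $K$ is admissible for every log-concave density on $\mathbb R^d$.*

*Proof* By (1) and Fubini's theorem,

$$F_{\mathbb Q}(h,\sigma)=\int F_{C_\omega}(h,\sigma)\,\mathrm d\pi(\omega),$$

so the non-strict statements follow from (8) and (9). For $h\ne0$, the left side is positive because $K$ is characteristic. Hence $F_{C_\omega}(h,\sigma)>0$ on a set of positive $\pi$-measure, and on this set the strict inequalities of Theorem 2.4 apply. The last assertion follows from Lemma 3.2, since a bounded strictly convex function on $\mathbb R_+$ is strictly decreasing. □

**Corollary 3.4** *Let*

$$\psi(x)=c+\int\exp(-x^TAx)\,\mathrm d\lambda(A),\tag{13}$$

*where $c\ge0$ and $\lambda$ is a nonzero finite measure on the positive definite matrices. Then $K$ is admissible for every distribution in Lemma 3.2.*

*Proof* Each kernel $\exp(-(x-y)^TA(x-y))$ is characteristic, and Theorem 3.3 applies with $g(u)=e^{-u}$. Integrate the resulting strict inequalities against $\lambda$. The constant $c$ does not affect (1). □

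By Schoenberg (1938), a nonconstant continuous radial function that is positive definite in all dimensions has the form (13). The corollary thus covers the Gaussian, Laplace, Matérn and inverse multiquadric kernels, with any bandwidth matrix, as well as their tensor products.

**Example 3.5** Theorem 3.3 also reaches kernels that are not Gaussian mixtures.

- The function $(1-\|x\|)_+^4(1+4\|x\|)$ on $\mathbb R^3$ (Wendland 2005) equals $g(\|x\|^2)$ with $g'(u)=-10(1-\sqrt u)_+^3$.
- For $d\ge2$, the non-radial function $(1-\|x\|_1)_+^{2d-1}$ is positive definite (Berens and Xu 1997) and is a convex function of a norm.

Both have compact support and are therefore characteristic (Sriperumbudur et al. 2010). In both cases $g$ is strictly convex on $J$. They satisfy (A2), and the non-strict form of (A1), for every log-concave density.

**Remark 3.6** The convexity of $g$ cannot be replaced by monotonicity. Let $\mathbb Q$ be uniform on $[0,1]$, and let $\psi(x)=(n+\cos x)e^{-x^2/n}$ with $n\ge2$. This function has a positive Fourier transform. It is strictly decreasing on $\mathbb R_+$, since $-e^{x^2/n}\psi'(x)\ge x+\sin x$ there. The variable $Z$ has density $(1-|z|)_+$, so

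$$\lim_{h\to0}\frac{F_{\mathbb Q}(h,\sigma)}{h^2}=\frac{\psi(0)-\psi(\sigma)}{\sigma^2}\longrightarrow1+\frac{1-\cos\sigma}{\sigma^2}\qquad(n\to\infty).$$

The last expression is larger at $3\pi$ than at $2\pi$, so (A2) fails for large $n$. Thus the assertion about (A2) in Theorem 2.4 of Chen et al. (2021) needs an additional hypothesis. We have not used that theorem.

For Gaussian distributions, Chen et al. (2021, Theorem 3.6) also varied the eigenvalues of the covariance matrix. Monotonicity in each principal scale holds much more generally.

**Theorem 3.7** *Let $K(x,y)=\exp(-b\|x-y\|^2)$ with $b>0$, and let $\xi$ have a log-concave density that is even in each coordinate. Put $S=U\operatorname{diag}(\sigma_1,\dots,\sigma_d)$ with $U$ orthogonal. Then the distance $\gamma_K$ between the distributions of $S\xi$ and $S\xi+h$ is nonincreasing in each $\sigma_i>0$.*

*Proof* The case $d=1$ is contained in Corollary 3.4, so let $d\ge2$. After rotating and absorbing the other scales into $\xi$, we may take $S=\operatorname{diag}(\sigma,1,\dots,1)$. The density $f$ of $Z$ is log-concave and even in each coordinate.

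Write $z=(z_1,z')$ and $\psi(z)=\psi_1(z_1)\psi_2(z')$. As in (1), half the squared distance equals

$$\int\psi_1(\sigma z_1)\,w_1(z_1)\,\mathrm dz_1+\int\big[\psi_1(\sigma z_1)-\psi_1(\sigma z_1+h_1)\big]w_2(z_1)\,\mathrm dz_1,$$

where

$$w_1(z_1)=\int f(z)\big[\psi_2(z')-\psi_2(z'+h')\big]\mathrm dz',\qquad w_2(z_1)=\int f(z)\,\psi_2(z'+h')\,\mathrm dz'.$$

Applying (8) with $t=0$ to the superlevel sets of $f(z_1,\cdot)$ gives $w_1\ge0$. Hence the first term is nonincreasing in $\sigma$. The function $w_2$ is even and integrable, and it is log-concave by result 2. Hence the second term is nonincreasing by (9). □

## 4 Non-symmetric unimodal distributions

By Corollary 3.4, convex superlevel sets suffice for admissibility if the density is symmetric or if $d=1$. We now show that in general they do not, whichever kernel is chosen.

A density $q$ is *$s$-concave* if $\{q>0\}$ is convex and $q^s/s$ is concave on this set. For $s=0$ the condition means log-concavity, and for $s=-\infty$ it means that all superlevel sets are convex. These classes grow as $s$ decreases.

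**Theorem 4.1** *Let $d\ge3$ and $s<-1/(d-1)$, or let $d=2$ and $s=-\infty$. Suppose that $F_{\mathbb Q}(h,\cdot)$ is nonincreasing for every $h$ and every $\mathbb Q$ with a bounded, compactly supported, $s$-concave density. Then $\psi$ is constant.*

*Proof* This class of densities is invariant under invertible linear maps, so it suffices to prove $\psi(e_1)=\psi(0)$.

If $d=2$, put $\alpha=1$. If $d\ge3$, choose $\alpha\in(0,1)$ so small that $\beta=d-1-\alpha$ satisfies $s\le-1/\beta$. Let $R$ have density $(1+\alpha)r^\alpha$ on $[0,1]$. For $0<\varepsilon<1$, let $\mathbb Q_\varepsilon$ be the mixture, with weights $1-\varepsilon$ and $\varepsilon$, of the point mass at $0$ and the distribution of $Re_1$.

We first show that $\mathbb Q_\varepsilon$ is a weak limit of distributions in the class. For $d=2$, let $T_\eta=\{0\le x_1\le1,\ |x_2|\le\eta x_1\}$ with $0<\eta<1$. Mix the uniform distributions on $\eta T_\eta$ and $T_\eta$ with weights $1-\varepsilon$ and $\varepsilon$. The triangles are nested, so the density has convex superlevel sets. The mixture tends to $\mathbb Q_\varepsilon$ as $\eta\to0$.

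For $d\ge3$ and $0<\theta\le\eta$, consider the density proportional to $(x_1+\theta)^{-\beta}$ on the convex body

$$\{(x_1,x'):0\le x_1\le1,\ \|x'\|\le\eta(x_1+\eta)\}.$$

It is $(-1/\beta)$-concave, and its first marginal is proportional to

$$p(r)=(r+\eta)^{d-1}(r+\theta)^{-\beta},\qquad0\le r\le1.$$

When $\theta=\eta\to0$, the integral of $p$ tends to $1/(1+\alpha)$. For fixed $\eta$, it tends to infinity as $\theta\to0$, because $\beta>1$. For small $\eta$ we can therefore choose $\theta\le\eta$ so that the integral equals $1/(\varepsilon(1+\alpha))$. As $\eta\to0$, we have $p(r)\to r^\alpha$ uniformly on compact subsets of $(0,1]$, and the remaining mass concentrates at $0$. The distributions again tend to $\mathbb Q_\varepsilon$.

Since $\psi$ is bounded and continuous, $F_{\mathbb Q_\varepsilon}(e_1,\cdot)$ is nonincreasing. Put $k(r)=\psi(re_1)$ and $\delta(r)=2k(r)-k(r+1)-k(r-1)$. With $R'$ an independent copy of $R$, formula (1) reads

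$$2F_{\mathbb Q_\varepsilon}(e_1,\sigma)=(1-\varepsilon)^2\delta(0)+2\varepsilon(1-\varepsilon)\,\mathbb E\delta(\sigma R)+\varepsilon^2\,\mathbb E\delta\big(\sigma(R-R')\big).$$

Subtracting the constant term, dividing by $2\varepsilon$ and letting $\varepsilon\to0$, we find that $\mathbb E\delta(\sigma R)$ is nonincreasing in $\sigma$.

Let $m(r)=\int_{-1}^1(1-|u|)k(r+u)\,\mathrm du$. This function is bounded, even and $C^2$, with $m''=-\delta$. Define

$$H(\sigma)=-\int_0^1u^{\alpha-1}m'(\sigma u)\,\mathrm du,\qquad\sigma\ge0.$$

Then $H(0)=0$ and $(1+\alpha)H'(\sigma)=\mathbb E\delta(\sigma R)$, so $H$ is concave. For $\sigma>0$ we also have

$$H(\sigma)=-\sigma^{-\alpha}\int_0^\sigma r^{\alpha-1}m'(r)\,\mathrm dr.$$

Since $\alpha\le1$, integration by parts bounds the integral over $[1,\sigma]$ by $3\|m\|_\infty$ in absolute value. Hence $H(\sigma)\to0$ as $\sigma\to\infty$. A bounded concave function on $\mathbb R_+$ is nondecreasing, so $H\equiv0$. Therefore

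$$2\big(\psi(0)-\psi(e_1)\big)=\delta(0)=(1+\alpha)H'(0)=0.\qquad\square$$

**Corollary 4.2** *Let $s\in[-\infty,\infty)$. There is, in every dimension, a continuous translation-invariant kernel admissible for all $s$-concave densities if and only if $s\ge0$.*

*Proof* For $s\ge0$ the densities are log-concave, and Corollary 3.4 applies. For $s<0$, take $d\ge3$ with $s<-1/(d-1)$. By Theorem 4.1 such a kernel would be constant, and constant kernels are not admissible. □

## 5 Conclusion

The standard kernels are admissible for all log-concave densities and for all symmetric densities with convex superlevel sets, in every dimension and at every bandwidth. The reason is geometric: for these kernels, the deficit in Anderson's inequality, taken per unit volume, does not increase under dilation. A single mode alone is not enough when $d\ge2$, and among the $s$-concave classes the dimension-free boundary is exactly log-concavity. In a fixed dimension $d\ge3$, our results leave open the case of non-symmetric $s$-concave densities with $-1/(d-1)\le s<0$. In the plane they leave open $-\infty<s<0$.
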